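\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\bbR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Width-Free Perturbation Bound for Trilateration, with an Approximation Dichotomy for Kamada--Kawai, Sammon, and $\ell_p$ Stress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A standard way of embedding a finite metric $\delta$ in $\bbR^d$ is to minimize a stress of the form $\sum_{i<j}\delta_{ij}^{-\alpha}\,|\delta_{ij}-\|x_i-x_j\||^p$. We determine when this can be done to within a factor $1+\eps$ in quasi-polynomial time, for all fixed $d$, $p\ge1$ and $0\le\alpha\le\min(p,2)$, and polynomially bounded integer distances. Unless NP has quasi-polynomial algorithms, it can be done if and only if $d\le2$ or $p+\alpha\le2$. In particular, the Kamada--Kawai energy and Sammon's stress have multiplicative approximation schemes in the plane, and are NP-hard to approximate within some constant in dimension three. From dimension four on, the Kamada--Kawai energy is NP-hard to approximate within a power of the number of items. The schemes rest on a perturbation bound for trilateration that remains valid for configurations arbitrarily close to a hyperplane. The hard instances are built from such configurations.
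\end{abstract}

\section{Introduction}\label{sec:intro}

In multidimensional scaling (MDS) one is given dissimilarities $\delta_{ij}$ between $n$ items and looks for points $x_1,\dots,x_n\in\bbR^d$ whose distances reproduce them. The quality of the fit is usually measured by a \emph{stress},
\begin{equation}\label{stress}
S(x)=\sum_{i<j}\delta_{ij}^{-\alpha}\,\big|\delta_{ij}-\|x_i-x_j\|\big|^p .
\end{equation}
The choice $(p,\alpha)=(2,0)$ gives the raw stress of Kruskal \cite{kruskal}, the choice $(2,1)$ gives the criterion of Sammon \cite{sammon}, and the choice $(2,2)$ gives the energy of Kamada and Kawai \cite{kk}, which is widely used for drawing graphs. We write $\OPT$ for the minimum of $S$.

A method for MDS is robust if its error is comparable to the error in the dissimilarities. Following the sensitivity analysis of Sibson \cite{sibson}, Arias-Castro, Javanmard and Pelletier \cite{ajp} proved perturbation bounds for procrustes analysis, for classical scaling, and for the trilateration step of landmark MDS \cite{dst}. Their bounds deteriorate as the \emph{half-width} of the configuration, meaning its root mean square distance to the nearest hyperplane, tends to zero. When the error is measured on the points, some deterioration is unavoidable. When it is measured on the distances, a minimizer of the stress suffers none, by the triangle inequality, and neither does a configuration whose stress is within a constant factor of $\OPT$. Robustness without a width condition is therefore a computational question: can the stress be minimized up to a multiplicative factor?

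The known results on this question are mostly additive. For the Kamada--Kawai energy with dissimilarities in $[1,\Delta]$, Demaine et al.~\cite{demaine} achieve $\OPT+\eps n^2$ in time $n^2\exp((\Delta/\eps)^{O(1)})$. This yields an approximation scheme for graphs of bounded diameter. They also rule out a fully polynomial scheme. Bakshi et al.~\cite{bakshi} make the dependence on $\Delta$ quasi-polynomial, with a guarantee that involves a fractional power of $\OPT/n^2$. They ask for a constant-factor approximation when $\Delta$ is large \cite[Problem 3.1]{bakshi}. For raw stress, exact minimization is NP-hard \cite{cd}, Dhamdhere \cite{dham} gives an $O(\log n)$ approximation on the line, and Anderson, Bakshi and Hopkins \cite{abh} give an additive scheme in every fixed dimension. Multiplicative results are available for other criteria. There is a quasi-polynomial constant-factor approximation for the maximum error in the plane \cite{bdhi}, an approximation scheme for the number of violated distances \cite{disagree}, and polynomial-factor hardness for bi-Lipschitz distortion \cite{ms}.

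Our first contribution is a perturbation bound for trilateration in which the half-width does not appear (Theorem~\ref{thm:landmarks}, in Section~\ref{sec:tri}). Our second contribution is a $(1+\eps)$-approximation of the stress in the plane, in time $\exp((\log(n\Delta)/\eps)^{O(1)})$, for all $p\ge1$ and $0\le\alpha\le\min(p,2)$ (Theorem~\ref{thm:scheme}, in Section~\ref{sec:scheme}). It applies to Sammon's stress, and to the Kamada--Kawai layout of any connected graph. A short special case of the argument covers every dimension when $p+\alpha\le2$, and we include it because it locates the threshold exactly. Our third contribution is that all the remaining cases are hard (Theorem~\ref{thm:hard}, in Section~\ref{sec:hard}). Section~\ref{sec:discussion} discusses what is left open, and Section~\ref{sec:proofs} contains the longer proofs.

Several ingredients are borrowed. Recursion over random cuts, with a small amount of information guessed at each cut, is due to Arora \cite{arora}, and our cuts come from region growing \cite{awerbuch}. Guessing the positions of a sample, and then placing one part of the input after another, comes from work on dense and metric problems \cite{akk,fkk}. We also use sensitivity sampling \cite{ls} and simplices of maximal volume \cite{gt}. Lemma~\ref{lem:surround} is a discrete form of a known relation between projections and the mass in cones; see \cite{mo}. Reductions based on reflections go back to Saxe \cite{saxe}, and confining points by a rigid scaffold is also a device of \cite{ms}.

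\section{A perturbation bound for trilateration}\label{sec:tri}

We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Throughout, the dimension $d$ and the rational numbers $p\ge1$ and $0\le\alpha\le p\wedge2$ are fixed. The letter $C$ denotes a constant that depends only on them and may change from line to line. The input is a metric $\delta$ on $[n]$, $n\ge2$, with $\delta_{ij}\in\{1,\dots,\Delta\}$ for $i\ne j$. Unlike in \cite{ajp}, the dissimilarities are not squared. Balls and diameters of sets of items refer to $\delta$. We set
\[
\lambda=\log_2(4n\Delta),\qquad w_{ij}=(\delta_{ij}\vee1)^{-\alpha}.
\]

Consider a set of items $U\subset[n]$ and a configuration $x=(x_i)_{i\in U}$, and let $S_U(x)$ be the sum \eqref{stress} restricted to $U$. If item $j$ is moved to a point $y$, the residual and the cost of the pair $(i,j)$ become
\[
r_{ij}(y)=\big|\delta_{ij}-\|x_i-y\|\big|,\qquad c_{ij}(y)=w_{ij}\,r_{ij}(y)^p .
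\]
We allow $i=j$ here. We abbreviate $r_{ij}=r_{ij}(x_j)$, $c_{ij}=c_{ij}(x_j)$ and $c_j=\sum_{i\in U}c_{ij}$, so that $\sum_jc_j=2S_U(x)$. The move changes the distance to $x_i$ by
\[
f_{ij}(y)=\big|\|x_i-y\|-\|x_i-x_j\|\big| ,
\]
which is at most $\|y-x_j\|$ and at most $r_{ij}(y)+r_{ij}$.

Trilateration positions $j$ so as to make $r_{aj}(y)$ small for a few landmarks $a$. We want to conclude that $f_{ij}(y)$ is small for all other items $i$. A first bound of this kind is elementary.

\begin{prp}\label{prp:simplex}
Every nonempty $P\subset U$ has a nonempty subset $\cA(P)$ of at most $d+1$ items with the following property. For $i\in P$, $j\in U\setminus\{i\}$, $y\in\bbR^d$, $\theta\in(0,1]$ and $D\ge\max_{a\in P}\delta_{aj}$,
\[
f_{ij}(y)\le\theta\,r_{ij}+\frac{6D}{\theta\,\delta_{ij}}\sum_{a\in\cA(P)}\big(r_{aj}(y)+r_{aj}\big).
\]
\end{prp}

\begin{proof}
Let $\cA(P)$ index a simplex with vertices among the $x_i$, $i\in P$, that has maximal volume in their affine hull. By Cramer's rule, the barycentric coordinates of each $x_i$ lie in $[-1,1]$. Let $e$ denote the sum in the statement, $f=f_{ij}(y)$, and $g=\|x_i-y\|+\|x_i-x_j\|$. The function $u\mapsto\|u-y\|^2-\|u-x_j\|^2$ is affine, and its absolute value at $x_i$ is $fg$. Therefore
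\[
fg\le\sum_{a\in\cA(P)}f_{aj}(y)\big(\|x_a-y\|+\|x_a-x_j\|\big)\le e(2D+e).
\]
Note that $g\ge f$ and $g\ge\delta_{ij}-r_{ij}$. If $e\ge D$, then $f\le\sqrt3\,e$, which suffices since $D\ge\delta_{ij}$. If $f\le\theta r_{ij}$, there is nothing to prove. Otherwise $fg\le3eD$ and $g\ge(\theta r_{ij})\vee(\delta_{ij}-r_{ij})\ge\theta\delta_{ij}/2$.
\end{proof}

In terms of costs, Proposition~\ref{prp:simplex} amplifies errors by $(D/\delta_{ij})^{p+\alpha}$. Our application can afford the exponent $2$ and no more. In the plane, this exponent can be reached by adding landmarks at smaller scales.

From now on, a \emph{landmark} is an item $a$ together with a multiplicity $m_a\in[n]$ and a range $\rho_a\ge1$. The same item may appear in several landmarks of a list.

\begin{thm}\label{thm:landmarks}
Suppose that $d\le2$ or $p+\alpha\le2$. There is a constant $C_0$ such that the following holds for all $\eta\in(0,\frac12]$, with $K=(\lambda/\eta)^{C_0}$. Let $x$ be any configuration of $U$, and let $Q\subset U$ be a nonempty set of diameter at most $R$, where $1\le R\le3\Delta$. Then there are weights $\pi_i>0$, $i\in Q$, and a list $\cL$ of landmarks in $Q$ such that
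\begin{equation}\label{budget}
\sum_{i\in Q}\pi_i\le K,\qquad\sum_{a\in\cL}\rho_a\le KR,\qquad\sum_{a\in\cL}m_ac_a\le K\,S_U(x),
\end{equation}
and, for all $i\in Q$, $j\in U\setminus\{i\}$ and $y\in\bbR^d$,
\begin{equation}\label{main}
w_{ij}f_{ij}(y)^p\le C_0\,\theta_{ij}\,c_{ij}+\pi_i\Big(1\vee\frac R{\delta_{ij}}\Big)^2\Big(c_j+\sum_{a\in\cL_{ij}}m_a\big(c_{aj}(y)+c_{aj}\big)\Big).
\end{equation}
Here $\cL_{ij}$ consists of the landmarks with $\delta_{ai}+(\delta_{ij}\wedge R)\le\rho_a$, and $\theta_{ij}$ equals $1$ if $\delta_{ij}<\eta R$ and $\eta$ otherwise.
\end{thm}

The proof is in Section~\ref{sec:proof-landmarks}.

\begin{rem}
The list $\cL$ may be long. What matters is that its total range is nearly linear in $R$, so that a random cut passes within range of only a few landmarks. The exponent $2$ matters for a related reason. If a cut separates $i$ and $j$, at distances $t_i$ and $t_j$ from it, then $(R/\delta_{ij})^2\le(R/t_i)(R/t_j)$, and the average of each factor over the position of the cut is only logarithmic.
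\end{rem}

\section{An approximation scheme for stress}\label{sec:scheme}

The algorithm splits the items into two parts $A$ and $B$. It embeds $B$ against guessed landmarks, which stand in for $A$, and then embeds $A$ against $B$. All positions are taken in a finite grid $G\subset\bbR^d$. The splits come from the following lemma, proved in Section~\ref{sec:prelim}.

\begin{lem}\label{lem:split}
Given $U\subset[n]$ with $|U|\ge2$, one can compute in polynomial time integers $R\le3\Delta$ and $L\ge1$ with $R/(6\lambda)\le L\le R$, and a $1$-Lipschitz function $g:U\to\{0,\dots,L\}$, with the following properties. The set $Q=\{i:g_i<L\}$ has diameter at most $R$ and at most $3|U|/4$ items, and $g$ vanishes on at least $|U|/8$ items.
\end{lem}

A \emph{guess} for $U$ consists of a threshold $T\in\{0,\dots,L-1\}$ and two lists $I$ and $I'$, each with at most $\ell$ entries. An entry is an item $a\in U$ with a multiplicity $m_a\in[n]$ and a position $u_a\in G$. A guess determines
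\begin{equation}\label{cut}
A=\{i\in U:g_i\le T\},\qquad B=U\setminus A,\qquad\kappa_i=\frac R{|g_i-T|\vee1},
\end{equation}
and, for each $j\in B$, the trilateration criterion
\begin{equation}\label{psi}
\psi_j(y)=\sum_{a\in I}m_aw_{aj}\big|\delta_{aj}-\|u_a-y\|\big|^p+\tau\kappa_j\sum_{a\in I'}m_aw_{aj}\big|\delta_{aj}-\|u_a-y\|\big|^p .
\end{equation}
The parameters $\ell$ and $\tau$ are supplied by the next result. It says that, for some guess, these criteria can replace the whole interaction between $A$ and $B$.

\begin{prp}\label{prp:guess}
Suppose that $d\le2$ or $p+\alpha\le2$, and let $\xi\in(0,\frac12]$. There are $\tau\in[(\xi/\lambda)^{C},1]$ and $\ell\le(\lambda/\xi)^C\log(2|G|)$, computable from $\xi,n,\Delta$ and $|G|$, with the following property. For every $U$ with $|U|\ge2$ and every $x\in G^U$, there is a guess such that, for all $z\in G^B$,
\begin{equation}\label{guess}
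\sum_{i\in A,\,j\in B}\big(c_{ij}(z_j)-c_{ij}\big)\le\sum_{j\in B}\big(\psi_j(z_j)-\psi_j(x_j)\big)+C\lambda\xi\,S_U(x).
\end{equation}
\end{prp}

The proof is in Section~\ref{sec:proof-guess}. Algorithm~\ref{alg:solve} tries all guesses.

\begin{algorithm}[ht]
\caption{Recursive landmark scaling, $\textsc{Solve}(U,\Phi)$}\label{alg:solve}
\begin{algorithmic}
\STATE {\bf Input:} items $U\subset[n]$, functions $\Phi_i:G\to\bbR$ for $i\in U$
\STATE {\bf Output:} $z\in G^U$ that nearly minimizes $S_U(z)+\sum_{i\in U}\Phi_i(z_i)$
\medskip
\STATE {\bf 1:} if $U=\{i\}$, return a minimizer of $\Phi_i$
\STATE {\bf 2:} for each guess for $U$, compute $A$, $B$ and $\psi$, and then
\STATE \qquad $z_B=\textsc{Solve}\big(B,(\Phi_j+\psi_j)_{j\in B}\big)$
\STATE \qquad $z_A=\textsc{Solve}\big(A,(\Phi_i+\chi_i)_{i\in A}\big)$, where $\chi_i(y)=\sum_{j\in B}w_{ij}|\delta_{ij}-\|y-z_j\||^p$
\STATE {\bf Return:} the candidate $z=(z_A,z_B)$ with the smallest value of $S_U(z)+\sum_{i\in U}\Phi_i(z_i)$
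\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scheme}
Suppose that $d\le2$ or $p+\alpha\le2$. Given $\delta$ and $\eps\in(0,1)$, a configuration $z_1,\dots,z_n\in\bbR^d$ with
\[
S(z)\le(1+\eps)\,\OPT
\]
can be computed deterministically in time $\exp\big((\lambda/\eps)^C\big)$.
\end{thm}

The proof is in Section~\ref{sec:proof-scheme}. For the shortest-path metric of a connected graph we have $\Delta\le n$, so the running time is quasi-polynomial in $n$.

We now restate the theorem as a perturbation bound. Let $D(x)=(\|x_i-x_j\|)_{i<j}$, and let $|M|=(\sum_{i<j}w_{ij}|M_{ij}|^p)^{1/p}$. Since $S(x)=|\delta-D(x)|^p$, the triangle inequality gives the following.

\begin{cor}\label{cor:robust}
The output $z$ in Theorem~\ref{thm:scheme} satisfies
\[
|D(z)-D(y)|\le(2+\eps)\,|\delta-D(y)|
\]
for every configuration $y_1,\dots,y_n\in\bbR^d$, whatever its half-width and however large the perturbation $\delta-D(y)$.
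\end{cor}

\section{A hardness result in dimension three and higher}\label{sec:hard}

The hypothesis of Theorem~\ref{thm:scheme} cannot be weakened.

\begin{thm}\label{thm:hard}
Suppose that $d\ge3$ and $p+\alpha>2$, and consider metrics with $\Delta\le n^C$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $\OPT$ within some constant factor larger than $1$. Under the Unique Games Conjecture, the same holds for every constant factor.
\item[(b)] If $d\ge4$ and $\alpha>1$, it is NP-hard to approximate $\OPT$ within a factor $n^{1/C}$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proof-hard}. Part (a) covers Sammon's stress, the Kamada--Kawai energy, and the unweighted $\ell_p$ stress for every $p>2$. Part (b) shows that, unless P${}={}$NP, the algorithm asked for in \cite[Problem 3.1]{bakshi} does not exist for polynomially large $\Delta$ and $d\ge4$. Combining the two theorems gives the announced dichotomy.

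\begin{cor}\label{cor:dichotomy}
Assume that NP is not contained in deterministic quasi-polynomial time. Then the stress of polynomially bounded integer metrics has a quasi-polynomial time approximation scheme if and only if $d\le2$ or $p+\alpha\le2$.
\end{cor}

\begin{rem}
A method that satisfies Corollary~\ref{cor:robust} with a constant $C'$ in place of $2+\eps$ approximates $\OPT$ within $(C'+1)^p$. Thus, under the Unique Games Conjecture and P${}\ne{}$NP, no polynomial-time method has a width-free perturbation bound of this form when $d\ge3$ and $p+\alpha>2$.
\end{rem}

\section{Discussion}\label{sec:discussion}

\subsection{Optimality considerations}
The threshold has a simple explanation. Distances to landmarks in a hyperplane determine the height of a point above it, but not its side. For two points at small heights and at distance $r$, the cost of a wrong relative side is proportional to $r^{-(p+\alpha)}$. Along a row of points, the cost of switching sides at one place is governed by $\int_0^1\!\int_0^1(u+v)^{-(p+\alpha)}\,du\,dv$, which diverges polynomially at the origin exactly when $p+\alpha>2$. In that case rows behave like wires, and a hyperplane of dimension at least two has room for an arbitrary network of them.

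Three questions remain open. We do not know whether the planar scheme for Sammon's stress and the Kamada--Kawai energy can be made to run in polynomial time. We do not know whether part (b) of Theorem~\ref{thm:hard} extends to Sammon's stress. Finally, we have not treated $\alpha>2$, or dissimilarities that violate the triangle inequality.

\subsection{Choosing landmarks}
The analysis in \cite{ajp} favors landmarks of large half-width. The proof of Theorem~\ref{thm:landmarks} suggests a substitute when there are none. A point is well located by landmarks that surround it in direction, however unequal their distances, and in the plane the points that are not surrounded occupy a set of small length. Algorithm~\ref{alg:solve} finds such landmarks by enumeration and is not meant for practical use.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Surrounded points.}
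Let $1\le R\le3\Delta$, and let $\cD$ be the set of powers of two in $[1,16R]$, so that $|\cD|\le3\lambda$. Divide the plane into twelve closed sectors of angle $\pi/6$ with apex at the origin.

\begin{lem}\label{lem:surround}
There is a universal constant $C_1\ge16$ with the following property. Let $(x_i)_{i\in E}$ be a nonempty finite family of points in a disc of radius $4R$, and set $\mu=|E|/(C_1\lambda^2R)$. Call $i\in E$ \emph{surrounded} if, for every sector $\Gamma$ and every $\omega\in\cD$, there is $\rho\in\cD$ with $\rho\ge\omega$ and
\begin{equation}\label{surround}
\big|\{a\in E:\ \|x_a-x_i\|\le\rho,\ \dist(x_a-x_i,\Gamma)\le\omega\}\big|\ge\mu\rho .
\end{equation}
Then at least half of the items in $E$ are surrounded.
\end{lem}

\begin{proof}
Fix $\Gamma$ and $\omega$, and let $F$ be the set of items for which there is no such $\rho$. Pick a unit vector $u\in\Gamma$ uniformly at random, and cut the disc into at most $24R/\omega$ strips of width $\omega$ parallel to $u$. Let $N$ count the ordered pairs $(i,a)\in F^2$ that lie in a common strip and satisfy $\langle x_a-x_i,u\rangle\ge0$. By the Cauchy--Schwarz inequality, $N\ge|F|^2\omega/(48R)$.

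If a pair is counted, then $x_a-x_i$ is within $\omega$ of the ray through $u$, hence of $\Gamma$. A given pair is counted with probability at most $C\omega/\rho$, where $\rho$ is the least element of $\cD$ with $\rho\ge\omega\vee\|x_a-x_i\|$. By the definition of $F$, the mean of $N$ is thus at most $|F|\sum_{\rho\in\cD}\mu\rho\cdot C\omega/\rho\le C\lambda\mu\omega|F|$. Hence $|F|\le C\lambda\mu R$. Summing over $\Gamma$ and $\omega$, at most $C\lambda^2\mu R$ items are not surrounded, and this is at most $|E|/2$ if $C_1$ is large.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:split}.}
All balls are closed and taken in $U$. Let $N=|U|$, and let $R_0$ be the least integer such that some ball $B(o,R_0)$ has more than $N/2$ items. Then $1\le R_0\le\Delta$. Set $R=3R_0$, $b=\lfloor R_0/(2\lambda)\rfloor$ and $L=b+1$. For a set $W$, let $W^+$ be the set of items within distance $b$ of $W$.

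Start with $W=\emptyset$, and repeat the following while $|W^+|<N/4$. Pick $v\in B(o,R_0)\setminus W^+$, and let $B_k=B(v,kb)\setminus W^+$. Since $|B_0|=1$, there is $k\le\log_2N$ with $|B_{k+1}|\le2|B_k|$. Add $B_k$ to $W$.

The items that this step adds to $W^+$ lie in $B_{k+1}$, so the inequality $|W^+|\le2|W|$ is preserved. Since $(k+1)b\le R_0/2$, the set $B_{k+1}$ has at most $N/2$ items and lies in $B(o,3R_0/2)$. At the end, therefore, $|W|\ge N/8$, $|W^+|\le3N/4$, and $W^+$ has diameter at most $R$. Take $g_i=L\wedge\min_{a\in W}\delta_{ia}$, for which $Q=W^+$. \qed

\subsection{Proof of Theorem~\ref{thm:landmarks}}\label{sec:proof-landmarks}

The case $d=1$ follows from the case $d=2$ by placing the line in the plane. We will repeatedly use that, if $D\ge\delta_{aj}\vee1$ and $i\ne j$, then
\begin{equation}\label{convert}
w_{ij}\big(r_{aj}(y)+r_{aj}\big)^p\le2^p(D/\delta_{ij})^\alpha\big(c_{aj}(y)+c_{aj}\big).
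\end{equation}

Rank the items of $Q$ by decreasing $c_i$, and group together the ranks in $[2^k,2^{k+1})$. This gives at most $\lambda$ classes, and $c_i\le2S_U(x)/|Q'|$ on each class $Q'$. It is enough to treat each class separately and to concatenate the lists. So we assume that $c_i\le2S_U(x)/|Q|$ on $Q$. The last bound in \eqref{budget} then follows from
\begin{equation}\label{mult}
\sum_{a\in\cL}m_a\le\lambda^C|Q| .
\end{equation}
We build $\cL$ and $\pi$ in steps. Adding landmarks or increasing $\pi_i$ can only increase the right-hand side of \eqref{main}.

\paragraph{Global landmarks.}
Take the items of $\cA(Q)$ as landmarks, with multiplicity $|Q|$ and range $2R$. They belong to every $\cL_{ij}$. Proposition~\ref{prp:simplex} with $\theta=\eta$ and $D=\delta_{ij}+R$, together with \eqref{convert}, gives
\[
w_{ij}f_{ij}(y)^p\le C\eta\,c_{ij}+C\eta^{-p}\Big(1\vee\frac R{\delta_{ij}}\Big)^{p+\alpha}\sum_{a\in\cA(Q)}\big(c_{aj}(y)+c_{aj}\big).
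\]
Start with $\pi_i=\eta^{-C}/|Q|$, for a large enough $C$. Then \eqref{main} holds if $p+\alpha\le2$, and also if $\delta_{ij}\ge\eta R$.

It remains to consider $d=2$ and pairs with $s:=\delta_{ij}<\eta R\le R/2$. For these, $\theta_{ij}=1$. Fix $o\in\cA(Q)$. Since $\delta_{oj}\le2R$,
\begin{equation}\label{trivial}
f_{ij}(y)\le\|y-x_o\|+\|x_j-x_o\|\le4R+r_{oj}(y)+r_{oj}.
\end{equation}
By \eqref{convert} and $\alpha\le2$, any constant multiple of the last two terms is accounted for in \eqref{main} by the landmark $o$. If $\|x_i-x_o\|>4R$, then the inequality $\|x_i-x_o\|\le3R+r_{ij}+r_{oj}$ gives $R\le r_{ij}+r_{oj}$, and \eqref{main} follows from \eqref{trivial}.

\paragraph{Layers.}
Let $E_0=\{i\in Q:\|x_i-x_o\|\le4R\}$, and let $E_{k+1}$ consist of the items of $E_k$ that are not surrounded in $E_k$. By Lemma~\ref{lem:surround}, at most $\lambda$ of these layers are nonempty, and each item of $E_0$ is surrounded in one of them. Fix a nonempty layer $E$, with its value of $\mu$. Add $C/(\mu R)$ to $\pi_i$ for each $i\in E$. The total added is at most $C\lambda^2$.

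Let $i$ be surrounded in $E$, and let $j$ satisfy $s=\delta_{ij}<\eta R$. Define
\[
\sigma=R\wedge\big(2^{p+3}c_j/\mu\big)^{1/(1+p-\alpha)},\qquad\omega_0=\max(2s,\,2r_{ij},\,\sigma).
\]
We claim that
\begin{equation}\label{afford}
\omega_0>2s\quad\Longrightarrow\quad w_{ij}\,\omega_0^p\le2^pc_{ij}+\frac{2^{p+3}}{\mu R}\Big(\frac Rs\Big)^2c_j .
\end{equation}
This is clear if $\omega_0=2r_{ij}$. If $\omega_0=\sigma>2s$, it follows from
\[
s^{-\alpha}\sigma^p=(\sigma/s)^\alpha\,\sigma^{-1}\sigma^{1+p-\alpha}\le(\sigma/s^2)\,2^{p+3}c_j/\mu
\]
and $\sigma\le R$. So when $\omega_0>2s$, a term $C\omega_0$ in a bound on $f_{ij}(y)$ is accounted for in \eqref{main}. In particular, \eqref{trivial} settles the case $\omega_0\ge R$.

Assume from now on that $\omega_0<R$, and take $\omega\in\cD$ with $\omega_0\le\omega<2\omega_0$. Then $\|x_i-x_j\|\le s+r_{ij}\le\omega$. Moreover,
\begin{equation}\label{faithful}
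\big|\{a\in U:\ \|x_a-x_j\|\le4\rho,\ \delta_{aj}>8\rho\}\big|\le\mu\rho/8\qquad\text{for all }\rho\ge\omega .
\end{equation}
Indeed, each such $a$ has $r_{aj}\ge\delta_{aj}/2$, so that $c_{aj}\ge2^{-p}\rho^{p-\alpha}$ because $\alpha\le p$. Their number is at most $2^pc_j\rho^{\alpha-p}$, and this is at most $\mu\rho/8$ because $\rho\ge\sigma$ and $\sigma<R$.

Call an item of $E$ \emph{$\omega$-crowded} if the ball of radius $9\omega$ around it contains at least $\mu\omega/8$ items of $E$. We distinguish two cases.

\paragraph{Case 1: $\omega_0=2s$ and $i$ is $\omega$-crowded.}
For each $\omega\in\cD$, take a maximal set of $\omega$-crowded items at mutual distances larger than $18\omega$. Their balls of radius $9\omega$ are disjoint. So the $\omega$-crowded items can be partitioned into at most $8|E|/(\mu\omega)\le C\lambda^2R/\omega$ cells of diameter at most $36\omega$. For each cell $P$, add the items of $\cA(P)$ as landmarks, with multiplicity $|P|$ and range $37\omega$, and add $C\omega/(R|P|)$ to $\pi_i$ for each $i\in P$. For one value of $\omega$, this adds at most $C\lambda^2$ to the total weight, $C\lambda^2R$ to the total range, and $3|E|$ to the total multiplicity.

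For our pair, let $P$ be the cell of $i$. Its landmarks belong to $\cL_{ij}$. Apply Proposition~\ref{prp:simplex} with $\theta=1$ and $D=37\omega\le148s$, and then \eqref{convert}, to get
\[
w_{ij}f_{ij}(y)^p\le Cc_{ij}+C\sum_{a\in\cA(P)}\big(c_{aj}(y)+c_{aj}\big).
\]
This implies \eqref{main}, since $\pi_i(R/s)^2m_a\ge C\omega R/s^2\ge C$.

\paragraph{Case 2: $\omega_0>2s$ or $i$ is not $\omega$-crowded.}
For each sector $\Gamma$, take $\rho\ge\omega$ as in \eqref{surround}, and consider the set of at least $\mu\rho$ items given there. They satisfy $\|x_a-x_j\|\le2\rho$. Discard those with $\delta_{aj}>8\rho$, of which there are at most $\mu\rho/8$ by \eqref{faithful}. If $\omega_0=2s$, also discard those with $\|x_a-x_j\|\le4\omega$. At most $\mu\omega/8$ of these have $\delta_{aj}>8\omega$, by \eqref{faithful}. The others have $\delta_{ai}\le9\omega$, and there are fewer than $\mu\omega/8$ of them because $i$ is not $\omega$-crowded. We are left with a set $P(i,j,\Gamma)\subset E$ of at least $\mu\rho/2$ items, which does not depend on $y$.

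For each $\rho\in\cD$, at most $12n^2$ sets $P(i,j,\Gamma)$ arise with that value of $\rho$. A uniform sample from $E$ of size $\lceil2|E|\ln(13n^2)/(\mu\rho)\rceil$ meets all of them with positive probability. Fix such a sample, and add its distinct items as landmarks, with multiplicity $\lceil\mu\rho\rceil\le n$ and range $9\rho$. Their number is at most $|E|\wedge(C\lambda^3R/\rho)$. So this adds at most $C\lambda^3R$ to the total range and $C\lambda|E|$ to the total multiplicity.

Now let $y\ne x_j$ and $u=y-x_j$. Choose a sector $\Gamma$ that contains $-u$, and a landmark $a\in P(i,j,\Gamma)$ from the corresponding sample. It belongs to $\cL_{ij}$, since $\delta_{ai}+s\le8\rho+2s\le9\rho$. By projecting onto the direction of $v$, one sees that
\begin{equation}\label{angle}
\|v-u\|\ge\|v\|+\|u\|/2\quad\text{if $v=0$ or if $v$ makes an angle of at most $\pi/3$ with $-u$.}
\end{equation}
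The vector $x_a-x_j$ is within $2\omega$ of some $v\in\Gamma$. Applying \eqref{angle} to this $v$ gives $\|u\|\le2f_{aj}(y)+8\omega$. If $\omega_0=2s$, then $\|x_a-x_j\|>4\omega$, so that $x_a-x_j$ makes an angle of at most $\pi/6$ with $v$. Then \eqref{angle} applies to $x_a-x_j$ itself and gives $\|u\|\le2f_{aj}(y)$. In both situations,
\[
f_{ij}(y)\le\|u\|\le2\big(r_{aj}(y)+r_{aj}\big)+16\,\omega_0\,\mathbf 1\{\omega_0>2s\}.
\]
The last term is handled by \eqref{afford}. By \eqref{convert} with $D=8\rho$, the first term contributes at most $C(\rho/s)^2(c_{aj}(y)+c_{aj})$ to $w_{ij}f_{ij}(y)^p$. Since $\pi_i\ge C/(\mu R)$, $m_a\ge\mu\rho$ and $\rho\le16R$, this is accounted for in \eqref{main}.

We have now established \eqref{main} for all pairs. Summing the contributions of at most $\lambda$ layers and $3\lambda$ scales gives \eqref{mult} and the first two bounds in \eqref{budget}. \qed

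\subsection{Proof of Proposition~\ref{prp:guess}}\label{sec:proof-guess}

Write $S=S_U(x)$. Apply Theorem~\ref{thm:landmarks} with $\eta=\xi^p$ and with $Q$ and $R$ from Lemma~\ref{lem:split}.

\paragraph{Choice of the cut.}
Given $T$, call a landmark \emph{active} if $|g_a-T|\le\rho_a$, and let $I'$ be the list of active landmarks. Let $i\in A\subset Q$ and $j\in B$. Since $g_i\le T<g_j$, both $|g_i-T|$ and $|g_j-T|$ are at most $\delta_{ij}\wedge R$. Hence $(1\vee R/\delta_{ij})^2\le\kappa_i\kappa_j$, and all landmarks in $\cL_{ij}$ are active.

For $r,r'\ge0$ with $|r'-r|\le f$, we have $|r'^p-r^p|\le pf(r+f)^{p-1}\le\xi r^p+C\xi^{1-p}f^p$. So \eqref{main} shows that $\phi_{ij}(y)=c_{ij}(y)-c_{ij}$ satisfies
\begin{equation}\label{envelope}
|\phi_{ij}(y)|\le e_{ij}+q_iH_j(y),
\end{equation}
where $e_{ij}=(\xi+C\xi^{1-p}\theta_{ij})\,c_{ij}$, $q_i=C\xi^{1-p}\pi_i\kappa_i$, and
\[
H_j(y)=\kappa_j\Big(c_j+\sum_{a\in I'}m_a\big(c_{aj}(y)+c_{aj}\big)\Big).
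\]

Take $T$ uniformly at random. Each $\kappa_i$ has mean at most $(R/L)(3+2\ln L)\le C\lambda^2$. A landmark is active with probability at most $3\rho_a/L\le18\lambda\rho_a/R$. A pair with $\delta_{ij}<\eta R$ is separated with probability at most $6\lambda\eta$. Also, $H_j(x_j)$ can only increase if $I'$ is replaced by $\cL$, which does not depend on $T$. By \eqref{budget} and Markov's inequality, there is a value of $T$ for which
\begin{equation}\label{goodcut}
|I'|\le K',\qquad\sum_{i\in A}q_i\le K',\qquad\sum_{j\in B}H_j(x_j)\le K'S,\qquad e:=\sum_{i\in A,\,j\in B}e_{ij}\le C\lambda\xi S,
\end{equation}
with $K'=(\lambda/\xi)^C$. We fix this $T$, and set $\tau=\xi/K'$.

\paragraph{Choice of the sample.}
Let $M=6K'\tau^{-2}\ln(8n|G|)$ and $n_i=n\wedge\lceil1/(Mq_i)\rceil$. Include each $i\in A$ in $I$ independently with probability $1/n_i$, and give it multiplicity $n_i$. The mean of $|I|$ is at most $MK'+1$.

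Let $\bar\phi_{ij}(y)$ be $\phi_{ij}(y)$ truncated to the interval $[-q_iH_j(y),q_iH_j(y)]$. By \eqref{envelope}, the truncation changes it by at most $e_{ij}$. For fixed $j$ and $y$, the variables $X_i=(1-n_i\mathbf 1\{i\in I\})\,\bar\phi_{ij}(y)$ are independent and centered. If $n_i=1$ then $X_i=0$, and otherwise $n_iq_i\le2/M$. Hence $|X_i|\le2H_j(y)/M$ and $\sum_i\mathrm{Var}(X_i)\le2K'H_j(y)^2/M$. By Bernstein's inequality,
\[
\mathbb P\Big(\sum_{i\in A}X_i>\tau H_j(y)\Big)\le\exp\Big(-\frac{\tau^2M}{6K'}\Big)=\frac1{8n|G|}.
\]
By the union bound and Markov's inequality, there is a sample such that $\sum_iX_i\le\tau H_j(y)$ for all $j\in B$ and $y\in G$, and
\[
|I|\le\ell:=\lceil4(MK'+1)\rceil,\qquad\sum_{i\in I,\,j\in B}n_ie_{ij}\le4e .
\]

Our guess consists of $T$, $I$ and $I'$, with positions $u_a=x_a$. For $z\in G^B$,
\begin{align*}
\sum_{i\in A,\,j\in B}\phi_{ij}(z_j)
&\le\sum_{j\in B}\Big(\sum_{i\in I}n_i\phi_{ij}(z_j)+\tau H_j(z_j)\Big)+5e\\
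&=\sum_{j\in B}\big(\psi_j(z_j)-\psi_j(x_j)\big)+\tau\sum_{j\in B}H_j(x_j)+5e ,
\end{align*}
and \eqref{guess} follows from \eqref{goodcut}. \qed

\subsection{Proof of Theorem~\ref{thm:scheme}}\label{sec:proof-scheme}

\paragraph{The grid.}
Consider the matrix with entries $(\delta_{1i}^2+\delta_{1j}^2-\delta_{ij}^2)/2$. If it is positive semidefinite of rank at most $d$, which can be tested in polynomial time, then factoring it gives an exact embedding, with algebraic coordinates. Otherwise it has a nonzero minor of order $d+1$ or a negative principal minor of order at most $d$. This minor has absolute value at least $2^{-d-1}$. For the Gram matrix of the vectors $x_i-x_1$ of any configuration in $\bbR^d$, the corresponding minor is zero, respectively nonnegative. If all residuals are at most $r\le1$, the two minors differ by at most $C\Delta^{2d+1}r$. So some residual is at least $\Delta^{-2d-1}/C$, and $\OPT\ge(2\Delta)^{-C}$.

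Placing all items at one point shows that $\OPT\le n^2\Delta^p$. Hence an optimal configuration has diameter at most $2n^2\Delta^2$. Rounding it to a cubic grid of mesh $\zeta$ changes $S^{1/p}$ by at most $n^2\sqrt d\,\zeta$. So there is an explicit grid $G$ with $|G|\le(n\Delta/\eps)^C$ that carries a configuration of stress at most $(1+\eps/3)\,\OPT$.

\paragraph{The recursion.}
Let $\eps'=C\lambda\xi$ be the coefficient in \eqref{guess}, and write $\Phi_U(z)=\sum_{i\in U}\Phi_i(z_i)$, and similarly $\psi_B$. We show by induction on $h$ that, if $|U|\le(8/7)^h$, then $z=\textsc{Solve}(U,\Phi)$ satisfies
\begin{equation}\label{induction}
\Phi_U(z)+S_U(z)\le\Phi_U(x)+(1+h\eps')\,S_U(x)\qquad\text{for all }x\in G^U .
\end{equation}
This is clear when $|U|=1$. Otherwise fix $x$, and consider the candidate $z$ obtained from the guess in Proposition~\ref{prp:guess}. By Lemma~\ref{lem:split}, $A$ and $B$ are nonempty and have at most $7|U|/8$ items each. Let $X$ denote the part of the stress that comes from pairs in $A\times B$. The induction hypothesis for $B$ and for $A$, and \eqref{guess}, give
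\begin{align*}
\Phi_B(z)+\psi_B(z)+S_B(z)&\le\Phi_B(x)+\psi_B(x)+(1+(h-1)\eps')\,S_B(x),\\
\Phi_A(z)+X(z_A,z_B)+S_A(z)&\le\Phi_A(x)+X(x_A,z_B)+(1+(h-1)\eps')\,S_A(x),\\
X(x_A,z_B)&\le X(x_A,x_B)+\psi_B(z)-\psi_B(x)+\eps'S_U(x).
\end{align*}
Adding these gives \eqref{induction} for this candidate, hence for the one returned.

We call $\textsc{Solve}([n],0)$, for which $h=\lfloor6\lambda\rfloor$ is admissible, and choose $\xi=\eps/(C\lambda^2)$ so that $h\eps'\le\eps/3$. The output has stress at most $(1+\eps/3)^2\,\OPT\le(1+\eps)\,\OPT$. Each call tries at most $3\Delta(n^2|G|+1)^{2\ell}\le\exp((\lambda/\eps)^C)$ guesses and the depth is at most $6\lambda$, which gives the running time. Finally, exact arithmetic is not needed. Evaluating the objectives to within $\zeta'$ adds at most $4n\zeta'$ to the right-hand side of \eqref{induction}, which is negligible for $\zeta'=(\eps/(n\Delta))^C$. \qed

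\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:proof-hard}

The notation is local to this subsection. Let $\gamma=p+\alpha>2$. Let $k=1$ in part (a) and $k=2$ in part (b), so that $m:=d-k\ge2$. We are given a simple graph $H$ on $[N]$, with $N$ large, and we set $t=\lceil N^{8p}\rceil$. We first encode $H$ by unit vectors in $\bbR^k$ attached to points of the plane, and then convert this system into a metric.

\paragraph{The layout.}
Let $W\ge8$ and $1/s$ be even integers, chosen below. For each vertex $u$, start with the cross
\[
\cT_u=\big([0,(N+1)W]\times\{uW\}\big)\cup\big(\{uW\}\times[0,(N+1)W]\big).
\]
For each $v\ne u$, remove from $\cT_u$ the open segment between the points $(uW,vW-1)$ and $(uW,vW+1)$. These two points form a \emph{bridge}. For each edge $uv$ with $u<v$, add to $\cT_v$ the polygonal path
\[
(uW+\tfrac W2,\,vW)\to(uW+\tfrac W2,\,vW+\tfrac W2)\to(uW+1,\,vW+\tfrac W2).
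\]
Its last point and the point $(uW,vW+\frac W2)$ of $\cT_u$ form a \emph{contact}. The resulting sets $\cT_u$ are at mutual distance at least $1$, and distinct bridges and contacts are at mutual distance at least $W/4$.

The \emph{beads} are the points $b_i$ of $(s\mathbb Z)^2$ that lie in some $\cT_u$, and $u$ is called their \emph{owner}. Their number is $n_0\le CN^2W/s$. Two beads at distance $s$ form a \emph{link}. The beads of each owner are connected by links and bridges. Let $t'=t\,n_0^{(k-1)(p-1)}$. Give each bead a charge
\[
q_i=\begin{cases}(2^\gamma t)^{1/2}&\text{if it is in a bridge,}\\1&\text{if it is in a contact,}\\(s^\gamma t')^{1/2}&\text{otherwise,}\end{cases}
\qquad\text{and set}\qquad J_{ij}=\frac{q_iq_j}{\|b_i-b_j\|^\gamma}.
\]

Call the beads of the third kind \emph{light} and the others \emph{heavy}. The total heavy charge is at most $CN^2\sqrt t$. The total light charge is at most $(NWt)^Cs^{(\gamma-2)/2}$ if $k=1$, and at most $(NWt)^Cs^{(\alpha-1)/2}$ if $k=2$. In both cases the exponent of $s$ is positive. Take $W$ to be a large constant times $N^2t$, and then $1/s\le N^C$ so large that the total light charge is at most $1/(CN^2t^2)$. Then
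\begin{enumerate}
\item[(i)] $J_{ij}=1$ on contacts, $J_{ij}=t$ on bridges, $J_{ij}\ge t'$ on links, and $J_{ij}\ge2^{-\gamma}t'$ for beads joined by two consecutive links;
\item[(ii)] the pairs with different owners, other than contacts, satisfy $\sum J_{ij}\le1/t$.
\end{enumerate}
For (i), note that light charges are smaller than heavy ones. For (ii), the pairs of heavy beads contribute at most $CN^4t\,W^{-\gamma}$, and the other pairs contribute at most the total light charge times the total charge.

If $k=1$, the \emph{label} of a bead is its owner. If $k=2$, the label consists of the owner and the parity of the sum of the coordinates of $b_i/s$. Heavy beads are even, and links join beads of opposite parity. Let $\chi_{ij}=1$ if $i$ and $j$ have the same label, and $\chi_{ij}=-1/k$ otherwise. For unit vectors $v_i\in\bbR^k$, define
\[
\cE(v)=\sum_{i<j}J_{ij}\,\big|\langle v_i,v_j\rangle-\chi_{ij}\big|^p,\qquad\cE_*=\min_v\cE(v).
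\]

\paragraph{The minimum energy for $k=1$.}
Let $\mathrm{uc}(H)$ be the least number of edges left uncut by a bipartition of $H$. If the signs $v_i$ differ across a link or a bridge, then $\cE(v)\ge2^pt\ge2^p\,\mathrm{uc}(H)$. Otherwise they depend only on the owner, and the contacts contribute $2^p$ for each uncut edge. With (ii), this gives
\begin{equation}\label{k1}
2^p\,\mathrm{uc}(H)\le\cE_*\le2^p\big(\mathrm{uc}(H)+1/t\big).
\end{equation}

\paragraph{The minimum energy for $k=2$.}
Assume that $H$ is connected. We claim that
\begin{equation}\label{k2}
\cE_*\le2^p/t\ \text{ if $H$ is $3$-colorable,}\qquad\cE_*\ge N^{-4p}/C\ \text{ otherwise.}
\end{equation}
Identify the colors with three unit vectors at mutual angles $2\pi/3$. Given a proper coloring, assign to the even beads of $u$ the color of $u$, and to all its odd beads one other color. Only the pairs in (ii) contribute to the energy, which proves the first bound.

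Conversely, suppose that $\cE(v)\le\beta^{2p}$ with $\beta$ small. Define the \emph{defect} of a pair as the absolute difference between the angle of $v_i$ and $v_j$ and $\arccos\chi_{ij}$. It is at most $C|\langle v_i,v_j\rangle-\chi_{ij}|$ when $\chi_{ij}=-1/2$, and at most $C|\langle v_i,v_j\rangle-1|^{1/2}$ when $\chi_{ij}=1$. So every pair listed in (i) has defect at most $C\beta$. By H\"older's inequality, the defects of all links add up to at most $Cn_0^{1-1/p}\beta^2/t'^{1/p}\le C\beta^2$.

Consider two even beads joined by two consecutive links. Up to the sum of the defects of these links, the angle between their vectors is $0$ or $2\pi/3$. The second possibility is excluded, since the pair has defect at most $C\beta$. A simple path between two even beads of one owner consists of such double links and at most $N$ bridges. So the vectors of all even beads of an owner agree to within an angle $CN\beta$.

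Choose one of these vectors for each vertex. Because of the contacts, adjacent vertices have vectors at an angle within $CN\beta$ of $2\pi/3$. Following a spanning tree, we see that every vector is within $CN^2\beta$ of one of three fixed directions at mutual angles $2\pi/3$. If $\beta$ is a small constant times $N^{-2}$, the nearest direction defines a proper $3$-coloring. This proves \eqref{k2}.

\paragraph{The metric.}
View the plane as a subspace of $\bbR^m$. We use three more parameters: a small number $h$, a large integer $K$, and a small number $\zeta$. They are chosen in this order, and each lies between $N^{-C}$ and $N^C$. Until the final rescaling, factors written $N^C$ do not depend on them.

Bead $i$ has height $h_i=hq_i^{1/p}$. We add $m+1$ groups of $K$ \emph{anchors}, all of height $0$. The positions $b_i$ of the anchors in a group are equally spaced on a segment of length $1/(10d)$ in $\bbR^m$. These segments start at the origin and at the $m$ standard basis vectors. The items are the beads and the anchors, and we set
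\[
\delta^*_{ij}=\big(\|b_i-b_j\|^2+h_i^2+h_j^2-2\chi_{ij}h_ih_j\big)^{1/2},
\]
where the last term is zero if $i$ or $j$ is an anchor.

This is a metric. Indeed, $(h_i^2+h_j^2-2\chi_{ij}h_ih_j)^{1/2}$ satisfies the triangle inequality. For $k=1$ it is the distance in a star with one ray per label. For $k=2$, any three items can be placed on three rays of the plane at mutual angles $2\pi/3$.

For $i\ne j$, let $\delta_{ij}=\delta_{ji}$ be a multiple of $\zeta/4$ in $[\delta^*_{ij}+\zeta,\delta^*_{ij}+2\zeta]$. Any such choice is again a metric, and one can be computed in polynomial time. We show that its minimum stress satisfies
\begin{equation}\label{transfer}
\big|h^{-2}\,\OPT^{1/p}-\cE_*^{1/p}\big|\le1/t .
\end{equation}

Given $v$, let $x(v)$ place bead $i$ at $(b_i,h_iv_i)\in\bbR^m\times\bbR^k$ and anchor $i$ at $(b_i,0)$. Pairs that involve an anchor have residual at most $2\zeta$. For two beads,
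\[
\|x_i-x_j\|^2-(\delta^*_{ij})^2=2h_ih_j\big(\chi_{ij}-\langle v_i,v_j\rangle\big),
\]
and both $\|x_i-x_j\|$ and $\delta^*_{ij}$ equal $\|b_i-b_j\|\,(1+O(N^Ch^2))$. For $\zeta\le h^4$, it follows that
\begin{equation}\label{pair}
\delta_{ij}^{-\alpha/p}\,\big|\delta_{ij}-\|x_i-x_j\|\big|=h^2J_{ij}^{1/p}\,\big|\langle v_i,v_j\rangle-\chi_{ij}\big|+O(N^Ch^4).
\end{equation}
If $\zeta$ is small enough in terms of $K$ and $h$, we get $\OPT^{1/p}\le h^2\cE_*^{1/p}+N^Ch^4$. For small $h$, this gives one half of \eqref{transfer}, and also $\OPT\le1$.

Now let $x$ be an optimal configuration. Pick one anchor uniformly at random from each group. The pairs made of a picked anchor and a bead, or of two picked anchors, have total expected cost at most $1/K$. Fix anchors $o_0,\dots,o_m$ for which this cost is at most $1/K$. Translate $x$ and $b$ so that $x_{o_0}=0$ and $b_{o_0}=0$, and let $\nu=K^{-1/p}+\zeta$. By polarization, for every bead or picked anchor $i$,
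\begin{equation}\label{gram}
\langle x_i,x_{o_l}\rangle=\langle b_i,b_{o_l}\rangle+O(N^C\nu),\qquad\|x_i\|^2=\|b_i\|^2+h_i^2+O(N^C\nu).
\end{equation}

Rotate $x$ so that the picked anchors lie in $\bbR^m\times\{0\}$. Let $X$ and $Y$ be the $m\times m$ matrices with rows $b_{o_l}$ and $x_{o_l}$, $1\le l\le m$. By construction $\|X^{-1}\|\le2$, in operator norm. The procrustes bound of \cite[Theorem 1]{ajp} states that, if $\|X^{-1}\|^2\|YY^\top-XX^\top\|\le1/2$, then some orthogonal matrix $O$ satisfies
\[
\|Y-XO\|\le(1+\sqrt2)\,\|X^{-1}\|\,\|YY^\top-XX^\top\| .
\]
So, after another orthogonal transformation, $\|Y-X\|\le N^C\nu$. The first relation in \eqref{gram} now shows that the first $m$ coordinates of each bead $x_i$ are within $N^C\nu$ of $b_i$. The second shows that its last $k$ coordinates have squared norm $h_i^2+O(N^C\nu)$.

For $K$ large and $\zeta$ small, there are thus unit vectors $v_i$ such that each bead $x_i$ is within $h^4$ of $(b_i,h_iv_i)$. Keeping only the pairs of beads and using \eqref{pair}, we obtain $\OPT^{1/p}\ge h^2\cE(v)^{1/p}-N^Ch^4$. This completes the proof of \eqref{transfer}.

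\paragraph{Conclusion.}
Multiplying $\delta$ by $4/\zeta$ gives an integer metric and multiplies $\OPT$ by the known factor $(4/\zeta)^{p-\alpha}$. The resulting instance has $N\le n\le N^C$ and $\Delta\le N^C$.

For part (a) we may assume that $H$ is not bipartite, so that $\mathrm{uc}(H)\ge1$. By \eqref{k1} and \eqref{transfer}, $\OPT$ is a known multiple of $\mathrm{uc}(H)$, up to a factor $1+O(1/t)$. It is NP-hard to approximate $\mathrm{uc}(H)$ within some constant larger than $1$. This follows from the same statement for the maximum cut \cite{hastad}, since $\mathrm{uc}(H)$ is at most the size of a maximum cut. Under the Unique Games Conjecture it is NP-hard within every constant: for small $\beta>0$, it is then hard to distinguish an uncut fraction of $O(\beta)$ from one of $\Omega(\sqrt\beta)$ \cite{kkmo}. (Edge weights can be removed as in \cite{cst}.)

For part (b), \eqref{k2} and \eqref{transfer} separate the connected graphs that are $3$-colorable from those that are not by a factor of at least $t\,N^{-4p}/C\ge N^{4p}/C$ in $\OPT$. This is at least $n^{1/C}$, and $3$-colorability is NP-complete. \qed

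\small
\begin{thebibliography}{99}

\bibitem{abh} P.~Anderson, A.~Bakshi, and S.~B. Hopkins. Additive approximation schemes for low-dimensional embeddings. arXiv:2509.09652, 2025.

\bibitem{ajp} E.~Arias-Castro, A.~Javanmard, and B.~Pelletier. Perturbation bounds for procrustes, classical scaling, and trilateration, with applications to manifold learning. \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1810.09569.

\bibitem{arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 45, 1998.

\bibitem{akk} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.}, 58, 1999.

\bibitem{awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32, 1985.

\bibitem{bdhi} M.~B\u{a}doiu, E.~D. Demaine, M.~Hajiaghayi, and P.~Indyk. Low-dimensional embedding with extra information. \emph{Discrete Comput. Geom.}, 36, 2006.

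\bibitem{bakshi} A.~Bakshi, V.~Cohen-Addad, S.~B. Hopkins, R.~Jayaram, and S.~Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali-Adams. arXiv:2311.17840, version of May 2025.

\bibitem{cd} L.~Cayton and S.~Dasgupta. Robust Euclidean embedding. In \emph{ICML}, 2006.

\bibitem{cst} P.~Crescenzi, R.~Silvestri, and L.~Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. \emph{Inform. and Comput.}, 167, 2001.

\bibitem{demaine} E.~Demaine, A.~Hesterberg, F.~Koehler, J.~Lynch, and J.~Urschel. Multidimensional scaling: approximation and complexity. In \emph{ICML}, 2021. arXiv:2109.11505.

\bibitem{dst} V.~de~Silva and J.~B. Tenenbaum. Sparse multidimensional scaling using landmark points. Technical report, Stanford University, 2004.

\bibitem{dham} K.~Dhamdhere. Approximating additive distortion of embeddings into line metrics. In \emph{APPROX}, 2004.

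\bibitem{fkk} W.~Fernandez de~la Vega, M.~Karpinski, and C.~Kenyon. Approximation schemes for metric bisection and partitioning. In \emph{SODA}, 2004.

\bibitem{disagree} \emph{Fitting Euclidean distances with minimum disagreements}. Preprint, arXiv:2612.07493, 2026.

\bibitem{gt} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.

\bibitem{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.

\bibitem{kk} T.~Kamada and S.~Kawai. An algorithm for drawing general undirected graphs. \emph{Inform. Process. Lett.}, 31, 1989.

\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37, 2007.

\bibitem{kruskal} J.~B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika}, 29, 1964.

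\bibitem{ls} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{mo} H.~Martikainen and T.~Orponen. Characterising the big pieces of Lipschitz graphs property using projections. \emph{J. Eur. Math. Soc.}, 20, 2018.

\bibitem{ms} J.~Matou\v{s}ek and A.~Sidiropoulos. Inapproximability for metric embeddings into $\bbR^d$. \emph{Trans. Amer. Math. Soc.}, 362, 2010.

\bibitem{sammon} J.~W. Sammon. A nonlinear mapping for data structure analysis. \emph{IEEE Trans. Comput.}, C-18, 1969.

\bibitem{saxe} J.~B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In \emph{17th Allerton Conference}, 1979.

\bibitem{sibson} R.~Sibson. Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. \emph{J. Roy. Statist. Soc. Ser. B}, 41, 1979.

\end{thebibliography}

\end{document}
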